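# Monotonicity Forces Sparsity: How Many Variables Can a Transformation of the Response Select?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse optimal transformations (SPOT) combine a monotone transformation of the response with a sparsity penalty on the predictors. We ask how many predictors can be made important by some monotone transformation. Suppose the response is uniform on $n$ values and each predictor receives the transformation most favorable to it. For independent predictors, we prove that the largest possible sum of squared correlations is $2\log n+O(1)$, whereas without monotonicity it is at least $n/2$. For orthogonal designs an additional squared logarithm is necessary and sufficient. For well-conditioned designs, the fits at penalty level $\lambda$, over all monotone transformations, together use at most $\exp\{O(\log^2(2/\lambda))\}\log n$ variables, whatever the number of predictors. The fixed points of SPOT can attain this quasi-polynomial growth. No regression model is assumed.

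## CCS CONCEPTS

•**Mathematics of computing → Regression analysis;** •**Computing methodologies → Feature selection;**

## KEYWORDS

Bessel inequality, maximal correlation, monotone transformation, optimal transformation, variable selection

## 1 INTRODUCTION

Transforming the response is a routine step in regression analysis. Kruskal [15] fitted a monotone transformation by least squares. Breiman and Friedman [2] fitted general transformations of both the response $Y$ and the predictors $X_1,\ldots,X_p$. The choice matters for variable selection, because a predictor that is negligible on one scale of $Y$ can be dominant on another [1].

Huang and Zhu [12] adapted optimal transformations to high dimensions through two changes. Their method, SPOT, makes the transformation $h(Y)$ monotone for the sake of interpretation and prediction. It also penalizes the predictor transformations in order to remove spurious variables. The two changes were introduced for separate reasons. In this article we ask whether the first already does part of the work of the second: *how many predictors can become important as $h$ runs through all monotone functions?*

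For one fixed $h$, Bessel's inequality gives the answer. The squared correlations of $h(Y)$ with independent predictors sum to at most one. For dependent predictors they sum to at most $\kappa$, the largest eigenvalue of the design. Fan and Lv [7] and Fan et al. [6] used this fact to bound the size of a screened model. Related size bounds were given by He et al. [9] for a fixed quantile level, and by Huang and Zhu [11] for unconstrained spline transformations of the response. When each predictor chooses its own $h$ from an $\ell$-dimensional space, summing Bessel's inequality over a basis gives $\kappa\ell$. For the monotone transformations of $n$ responses this is $\kappa(n-1)$, and we know of no better bound in the literature. Work on monotone correlation [4, 5, 14] treats a single coefficient and its properties, such as tensorization, and not its sum over predictors.

We show that monotonicity replaces the dimension by a much smaller quantity, the mean reciprocal depth of $Y$, which is about $2\log n$. For independent predictors this quantity is the best constant in Bessel's inequality up to a bounded additive error. For general designs we find the sharp order.

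We then consider the joint penalized fit. Correlated predictors can pull one another into the model, so marginal correlations no longer control the answer. A single lasso-type fit on a well-conditioned design uses $O(\lambda^{-2})$ variables. The union over all monotone $h$ is still bounded independently of $p$, but its worst-case growth in $\lambda$ is $\exp\{\Theta(\log^2(1/\lambda))\}$, even for condition numbers arbitrarily close to one. This differs from the exponentially long lasso paths of Mairal and Yu [17], who count sign patterns as $\lambda$ varies.

Section 2 fixes the notation and Section 3 defines the quantities of interest. Section 4 states the results. Section 5 constructs the examples that prove the lower bounds, and Section 6 concludes. The upper bounds are proved in the supplementary materials after the references.

## 2 NOTATIONS AND ASSUMPTIONS

Norms and inner products of random variables are those of $L^2(\mathbb P)$. The measure $\mathbb P$ may be a population law or the empirical law of a sample. We assume that $Y$ is nonconstant and takes finitely many values. Let $\mathcal M$ be the set of nondecreasing functions $h(Y)$ with $\mathbb Eh=0$ and $\|h\|=1$. It contains all centered, normalized monotone splines.

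Let $V_j$ be a closed subspace of centered functions of $X_j$, and let $P_j$ be the orthogonal projection onto it. For example, $V_j$ may be the span of $X_j$, a spline space, or the space of all centered square integrable functions. Write $V$ for the space of tuples $\mathbf f=(f_1,\ldots,f_p)$ with $f_j\in V_j$ and $\|\mathbf f\|^2=\sum_j\|f_j\|^2$. Put
$$T\mathbf f=\sum_jf_j,\qquad G=T^*T,\qquad \kappa=\|G\|.$$
Since $T^*g=(P_jg)_j$, Bessel's inequality reads
$$\sum_j\|P_jg\|^2\le\kappa\|g\|^2. \tag{1}$$
The design is *orthogonal* if $G=\mathrm{Id}$. Independent predictors give an orthogonal design.

Throughout, $0<\lambda\le1$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We have not tried to optimize them.

## 3 SELECTABLE VARIABLES

### 3.1 Monotone Correlations and Depth

The largest correlation that $X_j$ can have with a monotone transformation of the response is
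$$r_j=\max_{h\in\mathcal M}\|P_jh\|.$$
The maximizer depends on $j$, so (1) does not bound $\sum_jr_j^2$. We write $N(\lambda)=\#\{j:r_j>\lambda\}$.

Define the depth of a value $y$ and the *mean reciprocal depth* of $Y$ by
$$D(y)=\min\{\mathbb P(Y\le y),\mathbb P(Y\ge y)\},\qquad H=\mathbb E\big[1/D(Y)\big].$$
If $Y$ is uniform on $n$ values, as in a sample without ties, then
$$H=\sum_{i=1}^n\frac1{\min(i,n+1-i)}=2\log n+O(1).$$

### 3.2 Stationary Points

SPOT minimizes
$$\tfrac12\|h-T\mathbf f\|^2+\lambda\sum_j\rho_a(\|f_j\|)$$
over $h\in\mathcal M$ and $\mathbf f\in V$. Here $\rho_a(t)=(a+1)t/(a+t)$ is the SICA penalty [16]. The limit $\rho_\infty(t)=t$ gives SPOT-LASSO. We call $\mathbf f$ *stationary for $h$* if, for every $j$,
$$\begin{aligned}P_j(h-T\mathbf f)&=\lambda\rho_a'(\|f_j\|)\,f_j/\|f_j\|&&\text{if }f_j\ne0,\\ \|P_j(h-T\mathbf f)\|&\le\lambda\rho_a'(0)&&\text{if }f_j=0.\end{aligned} \tag{2}$$
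If in addition $h$ maximizes $\langle h,T\mathbf f\rangle$ over $\mathcal M$, we call $(h,\mathbf f)$ a *fixed point*.

The set $\mathcal S_\lambda$ of *selectable variables* is the union of the supports of all $\mathbf f$ that are stationary for some $h\in\mathcal M$. It contains the support of every local minimizer of SPOT. For SPOT-LASSO on an orthogonal design, $|\mathcal S_\lambda|=N(\lambda)$.

### 3.3 SPOT Algorithm

The algorithm of [12] starts from $\mathbf f=0$. It alternates between replacing $h$ by another element of $\mathcal M$ and performing the coordinate updates
$$f_j\leftarrow\Big[1-\frac{\lambda\rho_a'(\|f_j\|)}{\|P_jR_j\|}\Big]_+P_jR_j,\qquad R_j=h-\sum_{k\ne j}f_k. \tag{3}$$

## 4 THEORETICAL PROPERTIES

We begin with independent predictors. Their number and their relationship to $Y$ are arbitrary.

THEOREM 4.1. *If $X_1,\ldots,X_p$ are independent under $\mathbb P$, then*
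$$\sum_jr_j^2\le H+C.$$
*For every law of $Y$ there is a joint law with independent binary predictors such that $\sum_jr_j^2\ge H-2$.*

For a uniform response, the same binary predictors give a sum of at least $n/2$ once monotonicity is dropped. The constraint therefore reduces the worst case from linear to logarithmic in $n$.

Predictors are seldom exactly independent under an empirical law. The next result holds for every design, and so for every data set.

THEOREM 4.2. *For any predictors,*
$$\sum_jr_j^2\le C\kappa H\log^2\Big(2+\frac p{\kappa H}\Big),\qquad N(\lambda)\le\frac{C\kappa H}{\lambda^2}\log^2\frac2\lambda.$$
*For large $n$, both orders are attained by orthogonal designs on $n$ observations with distinct responses. The first is attained for each $\log n\le p<n$, and the second for each $n^{-1/5}\le\lambda\le c$.*

The squared logarithm is that of the Rademacher–Menshov theorem [13]. Our proof applies its dyadic argument on every quantile scale of $Y$.

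The upper bounds in both theorems extend to a continuous response if $h$ is held constant beyond the $\alpha$ and $1-\alpha$ quantiles, with $H=2+2\log\{1/(2\alpha)\}$. This follows by approximating $h$ with step functions, because merging adjacent values of $Y$ can only increase their depth.

Theorem 4.2 limits the variables that the algorithm can ever visit. The hypothesis below concerns only pairs of predictors and does not require $p<n$.

COROLLARY 4.3. *Let $N=\lceil CH\lambda^{-2}\log^2(2/\lambda)\rceil$ with $C$ sufficiently large. Suppose $\|P_jP_k\|\le1/(2N)$ for all $j\ne k$. Then one set of at most $N$ variables contains the support of every iterate of the SPOT algorithm. The same set works for all initial $h\in\mathcal M$, all $a\in(0,\infty]$ and all penalty levels at least $\lambda$.*

One might expect a bounded condition number to suffice for a similar polynomial bound on $\mathcal S_\lambda$. It gives a bound free of $p$, but not a polynomial one.

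THEOREM 4.4. *Fix $0<c_0<1$, and let the constants depend on $c_0$.*

*(1) Suppose $c_0\mathrm{Id}\preceq G\preceq c_0^{-1}\mathrm{Id}$, and either $a=\infty$ or $4\lambda(a+1)/a^2\le c_0$. Then*
$$|\mathcal S_\lambda|\le H\exp\{C\log^2(2/\lambda)\}.$$

*(2) For every sufficiently small $\lambda$ there is such a design, with one-dimensional $V_j$ and $H\le C\log(1/\lambda)$, for which the fixed points of SPOT-LASSO together select at least*
$$\exp\{c\log^2(1/\lambda)\}$$
*variables.*

For SPOT-LASSO, part (1) needs only sparse eigenvalues. Let $N$ be its bound and $s=\lfloor1/(c_0\lambda^2)\rfloor+1$, and assume the eigenvalue condition on all sets of at most $N+s$ predictors. A stationary $\mathbf f$ minimizes the objective for its $h$, so $\|h-T\mathbf f\|\le1$. By (1) and (2), it then has fewer than $s$ nonzero components. If $|\mathcal S_\lambda|>N$, some union of supports has size in $(N,N+s]$. Applying part (1) to those predictors alone gives a contradiction.

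**Table 1: Worst cases when $Y$ is uniform on $n$ values, in the ranges stated above.**

| Design | $\sum_jr_j^2$ | Variables selectable by SPOT-LASSO |
|---|---|---|
| Independent | $2\log n+O(1)$ | order $\lambda^{-2}\log n$ |
| Orthogonal | order $\log n\,\log^2(2+p/\log n)$ | order $\lambda^{-2}\log^2(2/\lambda)\log n$ |
| Well-conditioned | same order as orthogonal | at most $e^{C\log^2(2/\lambda)}\log n$; order of the exponent attained |

## 5 EXAMPLES

### 5.1 Independent Predictors

**Example 1.** List the values of $Y$ as $z_1,\ldots,z_K$ in order of nondecreasing depth. Denote their masses by $\pi_k$ and their depths by $D_k$, and put $t_k=\pi_k+\cdots+\pi_K$. Let $X_k\sim\mathrm{Bernoulli}(\pi_k/t_k)$ be independent, with $V_k$ spanned by $X_k-\mathbb EX_k$. Set $Y=z_k$ for the first $k$ with $X_k=1$. This is the usual hazard representation: there is no success before $k$ with probability $t_k$, so $Y$ has the required law.

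Suppose $D_k<1/2$, and assume by symmetry that $D_k=\mathbb P(A)$ for $A=\{Y\le z_k\}$. Every value below $z_k$ comes earlier in the list. Switching $X_k$ from 0 to 1 therefore raises $1_A$ by one when there is no earlier success, and otherwise leaves it unchanged. Hence
$$\|P_k1_A\|^2=t_k^2\operatorname{Var}(X_k)=\pi_kt_{k+1}.$$
The values of depth at most $D_k$ have total mass at most $2D_k$, so $t_{k+1}\ge1-2D_k$. Since $\operatorname{Var}(1_A)\le D_k$,
$$r_k^2\ge\pi_k(1/D_k-2). \tag{4}$$
This also holds trivially when $D_k\ge1/2$. Summing over $k$ proves the lower bound in Theorem 4.1.

If $Y$ is uniform on $n$ values, the same calculation shows that $1\{Y=z_k\}$ has squared correlation $(n-k)/(n-1)$ with $X_k$ for $k<n$. These numbers sum to $n/2$.

For the count in Table 1, let $m\le\sqrt n$ be a power of two. Split each range of ranks
$$(2^k,2^{k+1}],\qquad\sqrt n\le2^k\le n/8, \tag{5}$$
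into $m$ equal consecutive cells, and regard every other rank as a cell of its own. Apply the construction to the cell label, and draw $Y$ uniformly within its cell. By (4), at least $cm\log n$ predictors have $r_j^2\ge1/(4m)$. Taking $m$ of order $\lambda^{-2}$ gives $N(\lambda)\ge c\lambda^{-2}\log n$ for $n^{-1/5}\le\lambda\le c$.

### 5.2 Orthogonal Designs

**Example 2.** We place a version of Menshov's Hilbert-matrix example [13] in each range (5). The real $m\times m$ matrix
$$O_{ji}=\frac1{m\sin\{\pi(j-i+\frac12)/m\}}=\frac{-\mathrm i}m\sum_{l=0}^{m-1}e^{2\pi\mathrm i(l+\frac12)(j-i+\frac12)/m}$$
is orthogonal, because the second expression writes it as a unitary conjugate of a diagonal unitary matrix.

Let $e_{ki}$ be the unit-norm indicator of cell $i$ in range $k$. Let $e'_{ki}$ be its mirror image under reversal of the ranks. The predictors
$$X_{kj}=\sum_{i=1}^mO_{ji}(e_{ki}-e'_{ki})/\sqrt2$$
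are centered and orthonormal. We take their spans as the spaces $V_j$.

Let $A$ consist of all ranks up to the end of cell $j$ in range $k$. Then $\operatorname{Var}(1_A)\le2^{k+1}/n$, and each cell of that range has mass $2^k/(mn)$. Using $\sin x\le x$,
$$r_{kj}\ge\frac1{2\sqrt m}\sum_{i\le j}O_{ji}\ge\frac{\log(1+j)}{2\pi\sqrt m}. \tag{6}$$
The number $K$ of ranges lies between $c\log n$ and $\log n$. Thus $\sum r_{kj}^2\ge c\log n\log^2(2m)$.

Let $m$ be the largest power of two not exceeding $\min(p/K,\sqrt n)$, and complete the system to $p$ centered orthonormal columns. This attains the first bound of Theorem 4.2. For the second, take $m$ to be a small multiple of $\lambda^{-2}\log^2(2/\lambda)$, rounded to a power of two. Then (6) exceeds $\lambda$ for all $j\ge m/2$.

### 5.3 Well-Conditioned Designs

**Example 3.** We prove Theorem 4.4(2). The predictors are arranged in a tree. A small perturbation of $h$ encodes a path, and thresholding sends the signal along that path. Each level costs only a constant factor in signal strength, although each node has a polynomial number of children in $1/\lambda$. The view of repeated thresholding as a layered network is familiar from Gregor and LeCun [8].

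*The tree.* We may assume $c_0\ge1/2$. Fix an integer $R$ with $16/\sqrt R\le1-c_0$, so that $R\ge1024$. Let $d\ge2$, and let $\mathcal X$ be the set of $2^d-1$ nonconstant characters of $\{\pm1\}^d$. Let $\Omega=(\{\pm1\}^d)^3$ carry the uniform probability, with points $(x,w,z)$.

The nodes at level $\ell=1,\ldots,d$ are the words in $\mathcal X^{\ell-1}$. Such a node has $N_\ell=8^dR^{d-\ell}$ predictors, indexed by $R^{d-\ell}$ copies of $\Omega$. We identify a function on $\Omega$ with the coefficient vector that repeats it on every copy. The Euclidean norm of that vector is $\sqrt{N_\ell}$ times the $L^2(\Omega)$ norm of the function.

*The Gram matrix.* Put
$$\alpha=(1+16/R)^{-1},\qquad\alpha_{d+1}=0,\qquad\alpha_\ell=2-\alpha-\alpha_{\ell+1}/R.$$
By induction, $1/2\le\alpha_\ell\le2$ for $\ell\le d$. For $\chi\in\mathcal X$, define
$$(M_\chi\varphi)(w,z)=\mathbb E_x[\chi(x)\varphi(x,w,z)].$$
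Define a linear map $L_\ell$ from functions of $(w,z)$ to $L^2(\Omega)$ by
$$1\mapsto\alpha_\ell,\qquad\chi(w)z_\ell\mapsto4\alpha\chi(x),\qquad\chi(w)z_s\mapsto4\alpha\chi(w)z_s\quad(s>\ell)$$
for $\chi\in\mathcal X$, with all other characters sent to zero. Then $\|L_\ell\|\le4$ and $\sum_\chi\|M_\chi\varphi\|^2\le\|\varphi\|^2$.

Let $W$ act on coefficient vectors as follows. At each node of level $\ell-1$, average over the copies to get a function $\varphi$, and place $2L_\ell M_\chi\varphi$ at the child $\chi$. Since $N_\ell=N_{\ell-1}/R$, we have $\|W\|\le8/\sqrt R$. The transpose sends a function $\psi$ at the child $\chi$ to $(2/R)\chi(x)L_\ell^*\psi$ at its parent. Set
$$G=\mathrm{Id}-W-W^T.$$
This matrix has unit diagonal, and its spectrum lies in $[c_0,2-c_0]\subset[c_0,c_0^{-1}]$.

*One solution for each path.* Fix $\boldsymbol\chi=(\chi_1,\ldots,\chi_d)\in\mathcal X^d$, and put
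$$\delta_\ell=\sum_{s>\ell}4^{\ell-s}\chi_s(w)z_s,\qquad\varphi_\ell=\tfrac12\{1+\chi_\ell(x)\}(1+\delta_\ell).$$
Note that $|\delta_\ell|\le1/3$ and $4\delta_{\ell-1}=\chi_\ell(w)z_\ell+\delta_\ell$. Let $\boldsymbol\varphi$ equal $\varphi_\ell$ at the node $(\chi_1,\ldots,\chi_{\ell-1})$ for each $\ell$, and zero off this path. Let $\mathbf c$ equal $\alpha_1+\alpha\{\chi_1(x)+\delta_1\}$ at the root and zero elsewhere.

The definitions give
$$\begin{aligned}2M_\chi\varphi_\ell&=(1+\delta_\ell)1\{\chi=\chi_\ell\},\\ L_\ell(1+\delta_{\ell-1})&=\alpha_\ell+\alpha\{\chi_\ell(x)+\delta_\ell\},\\ 2L_{\ell+1}^*\varphi_{\ell+1}&=\alpha_{\ell+1}+16\alpha\delta_\ell.\end{aligned}$$
Hence $\mathbf c+(W+W^T)\boldsymbol\varphi$ vanishes off the path. At level $\ell$ on the path, including $\ell=1$ and $\ell=d$, it equals
$$\alpha_\ell+\alpha\{\chi_\ell(x)+\delta_\ell\}+R^{-1}\chi_\ell(x)(\alpha_{\ell+1}+16\alpha\delta_\ell).$$
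Where $\chi_\ell(x)=1$, this is $2+\delta_\ell=1+\varphi_\ell$. Where $\chi_\ell(x)=-1$, it is
$$2(1-\alpha)-2\alpha_{\ell+1}/R+\alpha(1-16/R)\delta_\ell,$$
which has absolute value at most $32/R+1/3<1$. Thus $\mathbf c-G\boldsymbol\varphi$ equals 1 where $\boldsymbol\varphi>0$ and lies in $(-1,1)$ elsewhere. So $\lambda\boldsymbol\varphi$ satisfies (2) with $a=\infty$, provided that $h$ has covariance vector $\lambda\mathbf c$ with the predictors.

*The response.* Let $Y$ be uniform on $\{1,\ldots,n\}$ with $n=3d2^d$, and let $e_0$ be the standardized $Y$. For $1\le s\le d$ and $\chi\in\mathcal X$, let $e_{s,\chi}$ equal $\sqrt{n/6}\,(1,-2,1)$ on a triple of consecutive values and zero elsewhere. Choose these triples to be disjoint. All these functions are centered and orthonormal.

Put $\eta=4\lambda\sqrt{N_1}$. Take $d=\lfloor c\log(1/\lambda)\rfloor$, with $c$ so small that $\eta\le n^{-3/2}$. Define
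$$h_{\boldsymbol\chi}=\eta_0e_0+\eta\sum_{s=1}^d4^{1-s}e_{s,\chi_s}.$$
Here $\eta_0\in[1/2,1]$ gives unit norm and does not depend on $\boldsymbol\chi$. The increments of the first term are at least $\sqrt3/n$. Those of the second are at most $3\eta\sqrt{n/6}<\sqrt3/n$ in absolute value. Hence $h_{\boldsymbol\chi}\in\mathcal M$.

*The joint law.* Add one coordinate with basis vector $\mathbf u_0$, and extend $G$ by a diagonal entry 1. For a number $\omega\in(\lambda/\eta_0,1/4)$ chosen below, define a linear map $A$ from functions of $Y$ to coefficient vectors by
$$Ae_0=\frac{\lambda\alpha_1}{\eta_0}\mathbf 1+\omega\mathbf u_0,\qquad Ae_{1,\chi}=\frac{\lambda\alpha}\eta\chi(x),\qquad Ae_{s,\chi}=\frac{\lambda\alpha}\eta\chi(w)z_s\quad(s\ge2).$$
The functions on the right, including the constant $\mathbf 1$, are placed at the root. The map is zero on the orthogonal complement of $e_0$ and the $e_{s,\chi}$. The displayed images are orthogonal and have norm at most $1/2$, so $G-AA^*$ is positive definite.

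Let $\mathbf Z$ be a vector of independent random signs, independent of $Y$. With $\mathbf u_j$ the standard basis vectors, set
$$X_j=(A^*\mathbf u_j)(Y)+\big[(G-AA^*)^{1/2}\mathbf Z\big]_j,\qquad V_j=\operatorname{span}(X_j).$$
These predictors are centered and have Gram matrix $G$. Their covariance vector with $h_{\boldsymbol\chi}$ is $Ah_{\boldsymbol\chi}=\lambda\mathbf c+\omega\eta_0\mathbf u_0$. Therefore the coefficient vector
$$\boldsymbol\beta=\lambda\boldsymbol\varphi+(\omega\eta_0-\lambda)\mathbf u_0$$
is stationary for $h_{\boldsymbol\chi}$.

*Fixed points.* Using $\lambda^2N_1=\eta^2/16$, we find
$$\mathbb E\Big[\sum_j\beta_jX_j\,\Big|\,Y\Big]=A^*\boldsymbol\beta=\Big\{\frac{\eta^2\alpha_1}{32\eta_0}+\omega(\omega\eta_0-\lambda)\Big\}e_0+\frac{\alpha\eta}{32}\sum_s4^{1-s}e_{s,\chi_s}.$$
For small $\lambda$, the term in braces is below $\alpha\eta_0/32$ at $\omega=\lambda/\eta_0$ and above it at $\omega=1/4$. Choose $\omega$ to give equality. This choice does not depend on $\boldsymbol\chi$. Then $A^*\boldsymbol\beta=(\alpha/32)h_{\boldsymbol\chi}$, so $h_{\boldsymbol\chi}$ maximizes the inner product with the fit.

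Every path thus gives a fixed point that selects predictors at its last node. There are $(2^d-1)^{d-1}\ge\exp\{c\log^2(1/\lambda)\}$ such nodes, and $H=O(d)$. This proves Theorem 4.4(2).

## 6 CONCLUSIONS

A monotone response transformation can favor only a limited number of predictors. For independent predictors, the worst-case sum of their squared correlations is the mean reciprocal depth of $Y$, up to an additive constant. Orthogonality alone costs a squared logarithm. In the joint fit, arbitrarily mild correlation can raise the number of selectable variables from polynomial to quasi-polynomial in $1/\lambda$.

Two questions remain open. We do not know whether the sharp leading constant of Theorem 4.1 persists for well-conditioned Gaussian predictors. Also, the fixed points in Example 3 are optimal in $h$ and in $\mathbf f$ separately, but we do not claim that they are joint local minimizers. It would be interesting to know whether local minimizers alone can select as many variables.

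## SUPPLEMENTARY MATERIALS

### A Preliminaries

After enlarging the probability space, write $Y=F^{-1}(U)$, where $F$ is the distribution function of $Y$ and $U$ is uniform on $(0,1)$. We regard $h\in\mathcal M$ also as a nondecreasing function of $U$.

A *block* is an interval $[2^{-k-1},2^{-k}]$ or $[1-2^{-k},1-2^{-k-1}]$ with $k\ge1$. A block $I=[u_1,u_2]$ has length $|I|\le\min(u_1,1-u_2)$. Write $\|h\|_I=\sup_I|h|$. Monotonicity gives
$$\|h\|_I^2\le h(u_2)_+^2+h(u_1)_-^2. \tag{7}$$
The first term is at most the average of $h_+^2$ on the next block to the right. The second is at most the average of $h_-^2$ on the next block to the left. Both neighbors have length at least $|I|/2$, so
$$\sum_I|I|\,\|h\|_I^2\le2. \tag{8}$$
If $h(y)\ge0$, then $h(y)^2\,\mathbb P(Y\ge y)\le1$, and the case $h(y)\le0$ is symmetric. Hence
$$h(Y)^2\le1/D(Y). \tag{9}$$

We use Doob's inequality in the following form. If $S_1,\ldots,S_p$ are the partial sums of independent centered variables and $q>1$, then $\|\max_k|S_k|\|_q\le\frac q{q-1}\|S_p\|_q$.

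### B Proof of the Upper Bound in Theorem 4.1

LEMMA B.1. *Let the predictors be independent. If the events $B_j$ are totally ordered by inclusion and $\mathbb P(B_j)\ge\ell>0$, then*
$$\sum_j\frac{\|P_j1_{B_j}\|^2}{\mathbb P(B_j)^2}\le\frac{16}\ell.$$

*Proof.* Consider the indices with $t\le\mathbb P(B_j)<2t$, numbered so that the events decrease. Put $\xi_j=P_j1_{B_j}$ and
$$Q=\sum_j\|\xi_j\|^2=\mathbb E\sum_j\xi_j1_{B_j}.$$
At every sample point, $\sum_j\xi_j1_{B_j}$ is an initial partial sum of the $\xi_j$. It vanishes outside the largest $B_j$. The Cauchy–Schwarz and Doob inequalities give $Q\le\sqrt{2t}\cdot2\sqrt Q$, so $Q\le8t$. These indices therefore contribute at most $8/t$. Sum over $t=\ell,2\ell,4\ell,\ldots$ ∎

The next lemma says that, on a rare event, a sum of independent terms is essentially no larger than its largest term. It is in the spirit of Hoffmann-Jørgensen's inequality [10].

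LEMMA B.2. *Let $\xi_j$ be independent and centered, with $\sum_j\mathbb E\xi_j^2=v$. They may depend on $U$ in any way. Let $I$ be a block of length $\ell$, and let $g_j:I\to[-1,1]$ be nondecreasing. Then*
$$\mathbb E\Big[\sum_jg_j(U)\xi_j;\,U\in I\Big]\le\mathbb E\Big[\max_j|g_j(U)\xi_j|;\,U\in I\Big]+8\sqrt v\,\ell^{5/8}.$$

*Proof.* Scale so that $v=1$, and put $\tau=\ell^{-1/4}\ge1$. Let $\xi_j''=\xi_j1\{|\xi_j|>\tau\}$, and write
$$\xi_j=\xi_j'+\xi_j''-\mathbb E\xi_j''.$$

The $\xi_j'$ are independent, centered and bounded by $2\tau$, with total variance at most one. Thus $\mathbb E(\sum_j\xi_j')^4\le3+4\tau^2\le7\tau^2$. Now
$$g_j(u)=-1+\int_{-1}^11\{g_j(u)>s\}\,ds.$$
For fixed $s$, the sets $\{j:g_j(u)>s\}$ increase with $u$, so they are initial segments of one deterministic ordering. By the Minkowski and Doob inequalities,
$$\Big\|\sup_{u\in I}\Big|\sum_jg_j(u)\xi_j'\Big|\Big\|_4\le\Big(1+\frac83\Big)(7\tau^2)^{1/4}\le6\sqrt\tau.$$
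By Hölder's inequality, these terms contribute at most $6\sqrt\tau\,\ell^{3/4}=6\ell^{5/8}$.

Since $\sum_j\mathbb E|\xi_j''|\le1/\tau$, the means contribute at most $\ell/\tau\le\ell^{5/8}$.

If at most one $\xi_j''$ is nonzero, then $\sum_jg_j(U)\xi_j''\le\max_j|g_j(U)\xi_j|$. Otherwise this sum is at most $\sum_{j\ne k}|\xi_j''|1\{|\xi_k|>\tau\}$. By independence, the last expression has mean at most $\tau^{-1}\tau^{-2}\le\ell^{5/8}$. ∎

*Proof of the theorem.* Discard the predictors with $r_j=0$. Let $h_j$ attain $r_j$, and put $f_j=P_jh_j$. Then
$$S:=\sum_jr_j^2=\mathbb E\sum_jf_j^2=\mathbb E\sum_jh_j(U)f_j.$$

Fix $u\in(0,1)$. For each $j$ with $h_j(u)>0$, let $B_j=\{h_j(U)\ge h_j(u)\}$. These events are nested and have probability at least $1-u$. Because $Y$ has finitely many values, $h_j+\varepsilon\{1_{B_j}-\mathbb P(B_j)\}$ is nondecreasing for small $\varepsilon$ of either sign. Differentiating $\|P_jh\|^2/\|h\|^2$ in this direction gives
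$$\langle f_j,P_j1_{B_j}\rangle=r_j^2\langle h_j,1_{B_j}\rangle\ge r_j^2h_j(u)\mathbb P(B_j).$$
Hence $r_jh_j(u)\le\|P_j1_{B_j}\|/\mathbb P(B_j)$. Lemma B.1 yields $\sum_jr_j^2h_j(u)_+^2\le16/(1-u)$. Symmetrically, $\sum_jr_j^2h_j(u)_-^2\le16/u$. By (7), every block satisfies
$$\sum_jr_j^2\|h_j\|_I^2\le32/|I|.$$

Apply Lemma B.2 with $g_j=h_j/\|h_j\|_I$ and $\xi_j=\|h_j\|_If_j$, omitting terms with $\|h_j\|_I=0$. Summing over the blocks,
$$S\le\mathbb E\max_j|h_j(U)f_j|+8\sqrt{32}\sum_I|I|^{1/8}.$$
The last sum is a finite absolute constant. By (9),
$$\max_j|h_j(U)f_j|\le\frac12\Big\{\frac1{D(Y)}+\sum_jf_j^2\Big\}.$$
Therefore $S\le(H+S)/2+C$, which proves the claim. ∎

### C Proofs of the Upper Bounds in Theorem 4.2 and of Corollary 4.3

LEMMA C.1. *There are subspaces $E_0\subset E_1\subset\cdots$ of functions of $U$, with projections $\Pi_m$, such that*
$$\dim E_m\le9\cdot2^mH,\qquad\|h-\Pi_mh\|^2\le2^{1-m}\quad\text{for all }h\in\mathcal M.$$

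*Proof.* Call a block active if it contains a jump of $F^{-1}$. If $[2^{-k-1},2^{-k}]$ is active, then $D(Y)\le2^{-k}$ on the next block toward zero. That block contributes at least $1/4$ to $H$. The upper blocks are symmetric, so at most $4H$ blocks are active.

Cut $(0,1)$ at the endpoints of the active blocks, and divide each active block into $2^m$ equal cells. Let $E_m$ consist of the functions that are constant on every resulting cell. There are at most $4H(2^m+1)+1\le9\cdot2^mH$ cells.

Each $h\in\mathcal M$ is constant on the cells outside the active blocks. On the cells of an active block $I$, its oscillations sum to at most $2\|h\|_I$. The variance on a cell is at most a quarter of the squared oscillation. So $I$ contributes at most $2^{-m}|I|\|h\|_I^2$ to the squared error. Now apply (8). ∎

*Proof of the upper bounds in Theorem 4.2.* Put $\Pi_{-1}=0$. Lemma C.1 gives $\|(\Pi_m-\Pi_{m-1})h\|\le2^{1-m/2}$ for all $m\ge0$. Hence, for any integer $M\ge0$,
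$$r_j\le s_j+2^{(1-M)/2},\qquad s_j=\sum_{m=0}^M2^{1-m/2}\|P_j\Pi_m\|_{\rm HS},$$
where HS denotes the Hilbert–Schmidt norm. Summing (1) over an orthonormal basis of $E_m$ gives $\sum_j\|P_j\Pi_m\|_{\rm HS}^2\le9\cdot2^m\kappa H$. By Minkowski's inequality,
$$\Big(\sum_js_j^2\Big)^{1/2}\le6(M+1)\sqrt{\kappa H}.$$
Thus $\sum_jr_j^2\le72(M+1)^2\kappa H+4p2^{-M}$. Taking $M=\lceil\log_2\{1+p/(\kappa H)\}\rceil$ gives the first bound. For the second, take $M=\lceil\log_2(8/\lambda^2)\rceil$. Then $r_j>\lambda$ implies $s_j>\lambda/2$, so $N(\lambda)\le4\lambda^{-2}\sum_js_j^2$. ∎

*Proof of Corollary 4.3.* Suppose the claim fails. Then finitely many finite runs together activate more than $N$ variables. Perform them one after another, and stop as soon as the set $J$ of variables activated so far has size $N+1$.

Let $\Gamma$ be the $J\times J$ matrix with zero diagonal and off-diagonal entries $\|P_jP_k\|$. It is symmetric with row sums at most $1/2$, so $\|\Gamma\|\le1/2$. Put $\mathbf r=(r_j)_{j\in J}$ and $\mathbf b=\sum_{t\ge0}\Gamma^t\mathbf r$. Then $\mathbf b=\mathbf r+\Gamma\mathbf b$ and $\|\mathbf b\|_2\le2\|\mathbf r\|_2$.

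Up to the stopping point, all iterates are supported in $J$. If $\|f_k\|\le b_k$ for all $k\in J$, then for $j\in J$,
$$\|P_jR_j\|\le r_j+\sum_k\Gamma_{jk}b_k=b_j.$$
The update (3) only shrinks $P_jR_j$, so these bounds hold throughout by induction. A zero component becomes nonzero only if $\|P_jR_j\|>\lambda$, since $\rho_a'(0)\ge1$. Hence $b_j>\lambda$ on $J$, and $(N+1)\lambda^2<4\sum_{j\in J}r_j^2$.

The design restricted to $J$ has $1\le\kappa\le3/2$. By Theorem 4.2, $x=(N+1)/H$ satisfies $x\lambda^2\le C'\log^2(2+x)$. This forces $x\le C''\lambda^{-2}\log^2(2/\lambda)$, a contradiction when $C>C''$. ∎

### D Proof of Theorem 4.4(1)

Constants in this section depend on $c_0$. We use the fixed-point form of iterative thresholding [3] to construct subspaces that approximate all stationary $\mathbf f$ at once.

*Step 1: a contraction.* If $\mathbf f$ is stationary for $h$, then (2) gives $\langle T\mathbf f,h-T\mathbf f\rangle\ge0$. Thus $\|T\mathbf f\|\le1$ and $\|\mathbf f\|\le c_0^{-1/2}$. Put
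$$\mathbf v(h,\mathbf f)=(\mathrm{Id}-c_0G)\mathbf f+c_0T^*h,$$
and note that $\|\mathrm{Id}-c_0G\|\le1-c_0^2$ and $\|c_0T^*\|\le1$.

Since $|\rho_a''|\le2(a+1)/a^2$, the function $t\mapsto t+c_0\lambda\rho_a'(t)$ has derivative at least $1-c_0^2/2$ on $[0,\infty)$. Its value at zero is $\theta=c_0\lambda\rho_a'(0)\ge c_0\lambda$. Let $\sigma$ be its inverse on $[\theta,\infty)$, and set $\sigma=0$ on $[0,\theta]$. Define
$$\Theta(\mathbf v)_j=\sigma(\|v_j\|)\,v_j/\|v_j\|.$$
Condition (2) says that $\mathbf f=\Theta(\mathbf v(h,\mathbf f))$.

We have $0\le\sigma(t)\le t$, and $\sigma$ is Lipschitz with constant $L=(1-c_0^2/2)^{-1}\le2$. The map $\Theta$ has the same Lipschitz constant, by the identity $\|se-te'\|^2=(s-t)^2+st\|e-e'\|^2$ for unit vectors $e,e'$. Put $q=L(1-c_0^2)<1$.

*Step 2: improving a subspace.* Fix $\varepsilon\in(0,1)$. By Lemma C.1, choose $m$ so that $\|h-\Pi_mh\|\le\varepsilon$ on $\mathcal M$ and $\dim E_m\le36H/\varepsilon^2$.

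Suppose every stationary $\mathbf f$ is within distance $\delta$ of a finite-dimensional subspace $\mathcal W\subset V$. Set
$$\mathcal F=(\mathrm{Id}-c_0G)\mathcal W+T^*E_m.$$
For a stationary pair, let $\tilde{\mathbf v}=\mathbf v(\Pi_mh,\Pi_{\mathcal W}\mathbf f)\in\mathcal F$, where $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. With $B=2c_0^{-1/2}$,
$$\|\tilde{\mathbf v}\|\le B,\qquad\|\mathbf v(h,\mathbf f)-\tilde{\mathbf v}\|\le(1-c_0^2)\delta+\varepsilon. \tag{10}$$

Let $Q_j:\mathcal F\to V_j$ be the coordinate map. Then
$$\sum_j\|Q_j\|_{\rm HS}^2=\dim\mathcal F. \tag{11}$$
Let $\mathcal W_j$ be spanned by the left singular vectors of $Q_j$ with singular value above $\varepsilon$, and put $\mathcal W'=\bigoplus_j\mathcal W_j$. By (11), $\dim\mathcal W'\le\varepsilon^{-2}\dim\mathcal F$. Each $\tilde v_j$ is within $\varepsilon B$ of $\mathcal W_j$.

The vector $\Theta(\tilde{\mathbf v})$ has at most $B^2/\theta^2$ nonzero components. Each is $\tilde v_j$ multiplied by a number in $[0,1]$. So $\Theta(\tilde{\mathbf v})$ is within $\varepsilon B^2/\theta$ of $\mathcal W'$. By Step 1 and (10), every stationary $\mathbf f$ is within
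$$q\delta+2\varepsilon+\varepsilon B^2/\theta\le q\delta+C\varepsilon/\lambda$$
of $\mathcal W'$.

*Step 3: counting.* Start from $\mathcal W=\{0\}$ and $\delta=c_0^{-1/2}$. After $t$ repetitions of Step 2,
$$\delta\le q^tc_0^{-1/2}+\frac{C\varepsilon}{(1-q)\lambda},\qquad\dim\mathcal F\le\frac{36H}{\varepsilon^2}\Big(\frac2{\varepsilon^2}\Big)^t.$$
Choose $\varepsilon=c\lambda^2$ and $t=\lceil C\log(2/\lambda)\rceil$ so that $\delta+\varepsilon\le c_0\lambda/2$.

If $j\in\mathcal S_\lambda$, then $\|v_j\|>\theta\ge c_0\lambda$ for some stationary pair. By (10), $\|\tilde v_j\|\ge c_0\lambda/2$, and so $\|Q_j\|_{\rm HS}\ge c_0\lambda/(2B)$. Finally, (11) gives
$$|\mathcal S_\lambda|\le\frac{4B^2}{c_0^2\lambda^2}\dim\mathcal F\le H\exp\{C\log^2(2/\lambda)\}.\qquad∎$$
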